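# WHICH G-SETS HAVE A LEARNING DIMENSION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that observations are indexed by a set on which a group acts. Pęski showed that empirical risk minimization is robustly consistent if the family of models shatters no copy of some generic set. He obtained the converse under an additional assumption, tightness. This paper determines how far such a theory extends among locally generated actions with finitely many orbits on tuples of each length. If the action is stable in the sense of model theory, then it is tight, and the criterion is necessary and sufficient. If it is unstable, then on some orbit of tuples no combinatorial dimension characterizes consistency. The main step is a density theorem: zero is a jump for Turán densities in every ω-categorical ω-stable structure.

*Key words and phrases.* Statistical learning theory, generic sets, Turán density, stability, removal lemma.

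## 1. INTRODUCTION

A statistician sees the outcomes on a small random part of a large data set and has to predict the rest. She fixes a family of models and selects one that fits the sample best. This rule, empirical risk minimization (ERM), is *robustly consistent* if the selected model is nearly the best of the family on the whole data set, whatever the outcomes are. When the data set may have any shape, Vapnik and Chervonenkis (1971) reduce robust consistency to the finiteness of a dimension.

Often the shape is known: the data form a matrix, a network, or a list of bundles. Pęski (n.d.) describes a shape by a group acting on the indices of the observations. He calls a finite set of indices *generic* if every dense part of a large data set contains a copy of it. He proves that ERM is robustly consistent when some generic set has no shattered copy. His converse assumes that the action is *tight*, meaning that generic sets can fill a fixed proportion of every data set. Tightness has to be checked one action at a time, and he does so only for actions built from symmetric groups.

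This leaves open which shapes admit a Vapnik–Chervonenkis theory. I answer the question for *oligomorphic* actions, those with finitely many orbits on tuples of each length. There are three results.

1. Tightness is equivalent to the existence of *any* dimension that characterizes robust consistency (Theorem 1).
2. Every stable action is tight (Theorem 2).
3. Every unstable action has an orbit on tuples that is not tight (Theorem 3).

For the actions considered here, stability means that every invariant relation has finite VC-dimension. Thus all the learning problems attached to an action have a dimension exactly when the action's own relations do. The second result is the main one.

The rest of the Introduction gives an example and discusses earlier work. Section 2 sets up the model and Section 3 lists examples. Sections 4 and 5 state the results. The proofs are in Section 6 and the Appendices.

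### 1.1. Example: three recommendation problems

Let the indices be pairs of a customer and a movie. If customers and movies can be permuted freely, every finite set is generic. The relevant dimension is the size of the largest shattered square.

Next, identify customers and movies with nonzero binary feature vectors, and let the symmetries be linear changes of features, made separately on the two sides. Some finite sets are no longer generic. However, the action is stable, so a dimension still exists.

Finally, require the symmetries to preserve the parity of the number of features that a customer shares with a movie, and consider the pairs of odd parity. For this problem no dimension characterizes robust consistency.

### 1.2. Related work

Dimensions for learning on product spaces and hypergraphs are developed by Chernikov, Palacín, and Takeuchi (2019), Coregliano and Malliaris (2024), and Chernikov and Towsner (2025). The underlying symmetries there are those of symmetric groups.

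Theorem 2 has two classical special cases. For hypergraphs it is the theorem of Erdős (1964). For projective spaces over a finite field it follows from Furstenberg and Katznelson (1985); see Geelen and Nelson (2015). Some other actions with explicit coordinates can be treated by the density Hales–Jewett theorem. A general stable action is not given in such coordinates, and I know of no earlier density theorem for this class. Ivanov (2014) studies its colouring properties.

The proof rests on the structure theory of Cherlin, Harrington, and Lachlan (1985), Hrushovski (1989), and Cherlin and Hrushovski (2003). Deriving density theorems from degenerate simplices is a known method (Solymosi 2004). The removal lemma in Appendix A adapts arguments of Tao (2007) and Elek and Szegedy (2012) to Shelah's independent systems. The new steps are to construct degenerate simplices without coordinates, and to show that the resulting generic sets are dense in finite homogeneous substructures.

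Theorem 3 uses a colouring that lifts a bilinear form to the integers modulo a prime power. Brenner, Hubička, Jahel, and Nešetřil (2026) use such colourings over $\mathbb F_2$ to obtain infinite Ramsey degrees, and report a related obstruction in odd characteristic. Here I need an upper bound on the density of each colour, in every characteristic.

## 2. MODEL AND ASSUMPTIONS

### 2.1. Permutations

Let a group $G$ act transitively on a countably infinite set $I$. A *copy* of $S\subseteq I$ is a set $gS$ with $g\in G$.

**Definition 1.** A finite nonempty set $U$ is *local* if, whenever $S\subseteq U$ and $gS\subseteq U$, some $h\in G$ with $hU=U$ agrees with $g$ on $S$. The action is *locally generated* if every finite set lies in a local set.

Pęski asks only that $hS=gS$. The pointwise form holds in all his locally generated examples, and it is the form used in his argument for products. Local generation is assumed throughout. A statement holds for *all large* local sets if it holds for all those containing a copy of some fixed finite set.

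Let $G_U$ be the finite group induced on a local set $U$ by its stabilizer. It is transitive. Hence, for $A,D\subseteq U$ and uniform $g\in G_U$,
$$\mathbb E\,|gA\cap D|=|A|\,|D|/|U|. \tag{2.1}$$

**Definition 2.** The action is *oligomorphic* if it has finitely many orbits on each $I^k$. An oligomorphic action is *unstable* if some invariant relation $\rho\subseteq I^k\times I^l$ admits, for every $n$, tuples $a_1,\dots,a_n,b_1,\dots,b_n$ such that $\rho(a_i,b_j)$ holds exactly when $i\le j$. Otherwise it is *stable*.

### 2.2. Worlds

A *world* is a local set $U$ with outcomes $\omega:U\to\{0,1\}$. Let $\mathcal M\subseteq\{0,1\}^I$ be a nonempty family of models. The *risk* of a prediction is the fraction of $U$ on which it differs from $\omega$. Its *excess risk* is its risk minus the least risk in $\mathcal M$. The sample consists of $\lceil\gamma|U|\rceil$ indices, drawn uniformly without replacement.

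**Definition 3.** ERM is *robustly consistent* for $\mathcal M$ if the following holds for all $\varepsilon,\gamma\in(0,1)$. In every world on every large local set, with probability at least $1-\varepsilon$, all models in $\mathcal M$ of least sample risk have excess risk at most $\varepsilon$.

In Pęski's terminology, this is consistency along all acceptable sequences, with binary outcomes and no covariates.

### 2.3. Generic sets

Write $\mathcal M_S$ for the set of restrictions of models to a finite set $S$. The set $S$ is *shattered* if $\mathcal M_S=\{0,1\}^S$. Pęski's *$G$-dimension* $\dim_G\mathcal M$ is the collection of finite sets that have no shattered copy.

**Definition 4.** A finite set $S$ is *generic* if for every $\alpha>0$ there is a local $U$ such that each $D\subseteq U$ with $|D|\ge\alpha|U|$ contains a copy of $S$. The action is *tight* if there is $\delta>0$ such that every finite $F\subseteq I$ has a generic subset of size at least $\delta|F|$.

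By (2.1), it suffices to check tightness for local $F$. Generic sets are the sets of Turán density zero. Subsets of generic sets are generic. So in a tight action every other finite set has Turán density at least $\delta$, that is, zero is a *jump*.

## 3. EXAMPLES

**Example 1 (Arrays and hypergraphs).** Products of symmetric groups acting on tuples or on $k$-element sets are stable. These include all the learning problems in Section 3 of Pęski's paper. For $k$-element sets, the generic sets are the $k$-partite hypergraphs.

**Example 2 (Linear spaces).** Let $V$ have countably infinite dimension over a finite field. The actions of $GL(V)$ on subspaces of a fixed finite dimension, and on flags of such subspaces, are stable.

**Example 3 (Twisted bundles).** The automorphism group of $(\mathbb Z/4)^{(\mathbb N)}$ acts stably on the elements of order four. The fibres of $x\mapsto2x$ are affine spaces with no invariant choice of origins. In general, a stable action is described by a finite tower with finite, structureless, projective or affine fibres, and each layer may be twisted over the earlier ones.

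**Example 4 (Pairing).** Let $I$ be the set of pairs $(x,y)$ of vectors in $\mathbb F_p^{(\mathbb N)}$ with $x\cdot y=1$. Let $\bigcup_nGL_n(\mathbb F_p)$ act by $(x,y)\mapsto(gx,g^{-\mathsf T}y)$. The sets $I\cap(\mathbb F_p^n)^2$ are local. This action is unstable, and Section 6.4 shows that it is not tight. For $p=2$ it is the third problem of Section 1.1.

## 4. DIMENSION AND TIGHTNESS

Ruling out all dimensions requires a definition of one. The following is a version of the finite character condition of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019).

**Definition 5.** A *dimension* assigns to each family a value $\mathsf d(\mathcal M)\in\mathbb N\cup\{\infty\}$, subject to one condition. Whenever $\mathsf d(\mathcal M)\ge n$ with $n\in\mathbb N$, there is a finite *witness* $F\subseteq I$ such that $\mathsf d(\mathcal M')\ge n$ for every $\mathcal M'$ with $\mathcal M'_F\supseteq\mathcal M_F$.

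The VC, Littlestone and higher-arity VC dimensions are examples. Neither invariance nor computability is required.

**Theorem 1.** *For a transitive, locally generated action, the following are equivalent.*

*(a) The action is tight.*

*(b) For every $\mathcal M$, ERM is robustly consistent if and only if $\dim_G\mathcal M$ contains a generic set.*

*(c) There is a dimension $\mathsf d$ such that, for every $\mathcal M$, ERM is robustly consistent if and only if $\mathsf d(\mathcal M)<\infty$.*

The implication from (a) to (b) is Pęski's. I include a short proof.

## 5. TIGHTNESS OF OLIGOMORPHIC ACTIONS

In this section the action is transitive, locally generated and oligomorphic.

**Theorem 2.** *Every stable action is tight.*

Countable ω-categorical ω-stable structures have locally generated automorphism groups (Cherlin, Harrington, and Lachlan 1985). So the theorem applies to every infinite orbit in every such structure.

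**Theorem 3.** *If the action is unstable, then for some $k$ the action on some orbit in $I^k$ is not tight.*

An orbit $X\subseteq I^k$ is again oligomorphic and locally generated, with local sets $X\cap U^k$. It is stable if $I$ is. The three theorems and Fact 1 below therefore give a classification.

**Corollary 1.** *The following are equivalent.*

1. *The action is stable.*
2. *Every invariant relation between tuples has finite VC-dimension.*
3. *Every orbit on tuples is tight.*
4. *On every orbit on tuples, Pęski's criterion is necessary and sufficient for robust consistency.*
5. *On every orbit on tuples, some dimension characterizes robust consistency.*

For a stable action, inconsistency is never slight. By Lemma 1 below, there is $\delta>0$, depending only on the action, with the following property. If ERM is not robustly consistent for a family, then every rule that sees at most a $\delta/2$ fraction of the outcomes has expected excess risk at least $\delta/4$ in arbitrarily large worlds.

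The proofs give no rates of convergence. Also, Theorem 3 concerns tuples; it does not decide whether a given unstable action is tight on $I$ itself.

## 6. PROOFS

### 6.1. Two lemmas

**Lemma 1.** *ERM is robustly consistent if and only if, for every $\alpha>0$, the shattered subsets of all large local sets $U$ have size less than $\alpha|U|$. If $U$ has a shattered subset of size at least $\alpha|U|$, then every rule that sees at most $\alpha|U|/2$ outcomes has expected excess risk at least $\alpha/4$ in some world on $U$.*

*Proof.* Suppose that the shattered subsets of $U$ have size less than $\alpha|U|$, where $\alpha<1$. The Sauer–Shelah lemma gives $|\mathcal M_U|\le(e/\alpha)^{\alpha|U|}$. By Hoeffding's inequality, the probability that the sample risk of some model differs from its risk by more than $\varepsilon/2$ is at most
$$2(e/\alpha)^{\alpha|U|}\exp(-\gamma\varepsilon^2|U|/2).$$
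For small $\alpha$ this tends to zero as $|U|$ grows. This proves sufficiency.

Now let $S\subseteq U$ be shattered, with $|S|\ge\alpha|U|$, and draw $\omega$ uniformly. The rule has expected risk at least $(1-\alpha/2)/2$. A model chosen from $\omega|_S$ alone so as to match it has expected risk at most $(1-\alpha)/2$. This proves the second claim. Necessity follows, because excess risk is at most one. ∎

A random subset $H$ is *invariant* if its law is $G$-invariant. Its *density* is $\Pr(x\in H)$. I use the following construction twice; it does not need transitivity. Let local sets $U_n$ increase to the whole space, and let $H_n\subseteq U_n$ be random sets with $G_{U_n}$-invariant laws. Then every weak limit point of the $H_n$ is invariant. Indeed, on a given finite set, a given $g\in G$ agrees with an element of $G_{U_n}$ for all large $n$.

**Lemma 2.** *A finite set $S$ is generic if and only if every invariant random subset of positive density contains $S$ with positive probability.*

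*Proof.* Let $S$ be generic, let $H$ have density $\alpha>0$, and take $U$ from Definition 4. With positive probability $|H\cap U|\ge\alpha|U|$, and then $H\cap U$ contains a copy of $S$. Invariance gives $\Pr(S\subseteq H)>0$.

If $S$ is not generic, there are $\alpha>0$ and sets $D_n\subseteq U_n$ with $|D_n|\ge\alpha|U_n|$ that contain no copy of $S$. Take $H_n=gD_n$ with $g$ uniform in $G_{U_n}$. A limit point has density at least $\alpha$ and almost surely does not contain $S$. ∎

### 6.2. Proof of Theorem 1

*(a) implies (b).* Let $S\in\dim_G\mathcal M$ be generic. Given $\alpha$, take $U$ from Definition 4. Let a local set $U'$ contain a copy of $U$, and let $D\subseteq U'$ have size at least $\alpha|U'|$. By (2.1), $D$ fills at least an $\alpha$ fraction of some copy of $U$. So $D$ contains a copy of $S$ and is not shattered.

Conversely, suppose that every generic set has a shattered copy. By tightness, every local set has a copy in which at least a $\delta$ fraction is shattered. Lemma 1 finishes both directions.

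*(b) implies (c).* Enumerate the generic sets. Let $\mathsf d(\mathcal M)$ be the supremum of those $n$ for which each of the first $n$ has a shattered copy. The union of these copies is a witness.

*(c) implies (a).* Suppose that the action is not tight. Identify models with subsets of $I$, and enumerate the nongeneric finite sets as $S_1,S_2,\dots$. Let $\mathcal M^n$ consist of the sets that contain no copy of any of $S_1,\dots,S_n$. This family is closed under subsets, so it shatters its finite members.

By Lemma 2, each $S_j$ has an invariant random set of positive density that almost surely contains no copy of it. Intersecting $n$ of these, chosen independently, gives a random member of $\mathcal M^n$ with some density $\alpha_n>0$. Thus $\mathcal M^n$ shatters at least an $\alpha_n$ fraction of every local set. By Lemma 1 and (c), $\mathsf d(\mathcal M^n)=\infty$. Let $F_n$ witness $\mathsf d(\mathcal M^n)\ge n$, and put
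$$\mathcal M=\bigcup_n\{D\in\mathcal M^n:D\subseteq F_n\}.$$
Then $\mathsf d(\mathcal M)=\infty$, and the sets shattered by $\mathcal M$ are its members.

Fix $\alpha>0$. Choose a finite $A$ with no generic subset of size at least $\alpha|A|$. Choose $n$ so that all nongeneric subsets of $A$ occur among $S_1,\dots,S_n$. A member of $\mathcal M^n$ meets each copy of $A$ in fewer than $\alpha|A|$ points. By (2.1), it fills less than an $\alpha$ fraction of any local set containing a copy of $A$. The members of $\mathcal M$ outside $\mathcal M^n$ lie in the finite set $F_1\cup\dots\cup F_{n-1}$. By Lemma 1, ERM is robustly consistent for $\mathcal M$. This contradicts (c). ∎

### 6.3. Proof of Theorem 2

I use basic stability theory as in Pillay (1996): forking, prime models and strongly minimal sets. The deeper inputs are stated as Facts.

Regard $I$ as a structure whose relations are the orbits on tuples. It is ω-categorical, and $G$ is dense in its automorphism group. Local generation says that it is *smoothly approximable*.

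**Fact 1** (Cherlin and Hrushovski 2003, Theorem 2 and §2.1). *A smoothly approximable structure satisfies one of the following.*

*(i) It is ω-stable.*

*(ii) Over a finite tuple, it interprets infinite-dimensional projective spaces $PV$ and $PV'$ over a finite field, possibly equal, together with the orthogonality relation of a nondegenerate bilinear or sesquilinear pairing of $V$ with $V'$.*

This is a consequence of their coordinatization theorem, which uses the classification of finite simple groups. Case (i) occurs when none of the coordinatizing geometries carries a form. In case (ii), dual bases show that orthogonality has infinite VC-dimension, so the action is unstable. A stable action is therefore ω-stable.

**Fact 2** (Hrushovski 1989, Theorem 3.1; Cherlin, Harrington, and Lachlan 1985). *An ω-categorical ω-stable structure has an ω-categorical, ω-stable, nonmultidimensional expansion. After naming finitely many constants and adding finitely many imaginary sorts, the expansion has $0$-definable, pairwise orthogonal, strongly minimal sets $J_1,\dots,J_s$ such that every nonalgebraic type is nonorthogonal to one of them. Each $J_l$ is a pure set, or a projective space over a finite field in which algebraic closure is linear span.*

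Call this expansion $\Omega$, and write $J_l(C)=\operatorname{acl}(C)\cap J_l$. The nonorthogonality condition is equivalent to the following property of models of its theory:
$$N\preceq N'\ \text{ and }\ J_l(N)=J_l(N')\text{ for all }l\quad\Longrightarrow\quad N=N'. \tag{6.1}$$
The $J_l$ are modular and pairwise orthogonal. So for every $C$ and every $W\subseteq J_1\cup\dots\cup J_s$,
$$J_l(C\cup W)=\operatorname{span}\big(J_l(C)\cup(W\cap J_l)\big), \tag{6.2}$$
where a subset of a pure set is its own span.

*One may assume that every $J_l$ is projective.* Suppose that $J=J_l$ is a pure set, and give it the structure of a projective space over $\mathbb F_2$. By (6.2) and stable embeddedness, for any finite tuple $a$, each permutation of $J$ fixing $J(a)$ pointwise extends to an old automorphism fixing $a$. Hence, if $a$ lists $J(a)$ among its entries, its new type is determined by its old type and the linear relations on $J(a)$. The new structure is therefore ω-categorical.

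Over a countable model $N$, the set $J(N\cup a)\setminus N$ is finite, so the same description leaves only countably many types. The new structure is thus ω-stable. The description of types also shows that the $J_l$ remain strongly minimal and orthogonal, with algebraic closure equal to span. Property (6.1) passes to expansions.

Let $q_l$ be the size of the field of $J_l$. Let $d_l(C)$ be the linear dimension of $J_l(C)$. Call $(d_1,\dots,d_s)$ *large* if all its entries exceed a suitable constant.

**Fact 3** (Cherlin and Hrushovski 2003, §§3.1, 3.2 and 5.2). *After adding finitely many more imaginary sorts, $\Omega$ has an invariant family of finite, algebraically closed, local sets, called envelopes, with these properties.*

*(a) If $(d_l)$ is large and $C$ is finite with $d_l(C)\le d_l$ for all $l$, then $C$ lies in an envelope $E$ with $d_l(E)=d_l$ for all $l$. Envelopes with the same dimensions are conjugate.*

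*(b) For each orbit $X\subseteq\Omega^n$ there are integers $r_l\ge0$ and a constant $c\ge1$ such that all envelopes of large dimensions satisfy*
$$c^{-1}\prod_lq_l^{r_ld_l(E)}\le|X\cap E^n|\le c\prod_lq_l^{r_ld_l(E)}. \tag{6.3}$$

Part (b) is the leading order of the usual count along the coordinate tree. A tuple is interdefinable with a sequence in which each term is algebraic or strongly minimal over the preceding ones. An algebraic step contributes a constant factor. A strongly minimal step is in finite-to-finite correspondence with some $J_l$, over boundedly many parameters that can be taken in $E$. It contributes $q_l^{d_l(E)}$ up to a constant factor.

The key result enlarges a set at the rate at which envelopes grow, while keeping it unavoidable. Invariance now refers to $\operatorname{Aut}(\Omega)$.

**Proposition 1.** *Let $X\subseteq\Omega$ be an orbit, with constants as in (6.3). Fix $i\le s$ and $m\ge1$. For every finite nonempty $S\subseteq X$ there is a finite $S'\subseteq X$ such that:*

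*(a) every invariant random subset that contains $S$ with positive probability contains $S'$ with positive probability;*

*(b) $d_i(S')\le d_i(S)+m$, and $d_l(S')\le d_l(S)$ for $l\ne i$;*

*(c) $|S'|\ge q_i^{r_im}|S|/(2c^2)$.*

The Proposition is proved in Appendix B.

Fix $x\in X$ and a large $m$. Start from $\{x\}$ and apply the Proposition once for each $i=1,\dots,s$. The resulting set $K_m$ has at least $(2c^2)^{-s}\prod_lq_l^{r_lm}$ elements. It lies in an envelope $E_m$ of dimensions $d_l(x)+m$. By (6.3),
$$\frac{|K_m|}{|X\cap E_m|}\ \ge\ \delta_X:=\frac{1}{c\,(2c^2)^s\prod_lq_l^{r_ld_l(x)}},$$
and $\delta_X$ does not depend on $m$.

Any finite $F\subseteq X$ has a conjugate in $E_m$ when $m$ is large. Averaging as in (2.1) gives an automorphism $g$ with $|F\cap gK_m|\ge\delta_X|F|$. By (a), every invariant random set with positive density on $X$ contains $F\cap gK_m$ with positive probability.

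Finally, $I$ is a union of finitely many orbits of $\operatorname{Aut}(\Omega)$, say $t$. Given a finite $F\subseteq I$, apply the above to its largest intersection with one of them. A $G$-invariant random subset of $I$ of positive density is invariant under $\operatorname{Aut}(\Omega)$ and has positive density on each of these orbits. By Lemma 2, the subset obtained is generic for $G$. Its size is at least $t^{-1}(\min_X\delta_X)|F|$. ∎

### 6.4. Proof of Theorem 3

Two finite-dimensional spaces are *perfectly paired* if no nonzero vector in either is orthogonal to all of the other.

**Lemma 3.** *For a prime $p$ and $j\ge1$ there is $n_0$ with the following property. For every bilinear map $\beta:V\times V'\to\mathbb F_p$ there is a colouring $\kappa:V\times V'\to\mathbb Z/p^j$ such that each colour fills at most a $2p^{-j}$ fraction of $W\times W'$, whenever $W\le V$ and $W'\le V'$ are perfectly paired and have dimension at least $n_0$.*

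*Proof.* For $z\in\mathbb F_p$, let $|z|\in\{0,\dots,p-1\}$ be its representative. Fix a basis $(e_\nu)$ of $V$, write $*$ for the coordinatewise product, and put
$$\kappa(x,y)=\sum_\nu|x_\nu|\,|\beta(e_\nu,y)|\pmod{p^j}.$$
By Fourier inversion, it suffices to show that every nontrivial character of $\kappa$ has mean at most $p^{-j}$ in absolute value on $W\times W'$. Such a character is $f=\exp(2\pi\sqrt{-1}\,a\kappa/p^i)$ with $1\le i\le j$ and $p\nmid a$. Put $D=1+(i-1)(p-1)$.

Let $\Delta_h$ be the difference operator with step $h$. On functions $\mathbb F_p\to\mathbb Z$, the operator $\Delta=\Delta_1$ satisfies $(1+\Delta)^p=1$. So $\Delta^p=-p\Delta(1+\Delta u)$ for some $u\in\mathbb Z[\Delta]$, and
$$\Delta^D=(-p)^{i-1}\Delta(1+\Delta u)^{i-1}.$$
Since $\Delta|z|\equiv1\pmod p$, we get $\Delta^D|z|\equiv(-p)^{i-1}$ and $\Delta^{D+1}|z|\equiv0$ modulo $p^i$. Also, $\Delta_h-|h|\Delta$ is a multiple of $\Delta^2$. Therefore
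$$\Delta_{h_1}\cdots\Delta_{h_D}|z|\equiv(-p)^{i-1}h_1\cdots h_D\pmod{p^i}.$$

Apply the Cauchy–Schwarz inequality $D$ times in $x$, use this identity in each coordinate, and average over $y\in W'$. The result is
$$|\mathbb Ef|^{2^D}\le\frac{|Z|}{|W|^D},\qquad Z=\{(h_1,\dots,h_D)\in W^D:\ \beta(h_1*\dots*h_D,W')=0\}.$$

Suppose that $|\mathbb Ef|>p^{-j}$ and that $n=\dim W$ is large in terms of $p$ and $j$. Identify $W^D$ with $(\mathbb F_p^D)^n$. The density Hales–Jewett theorem (Furstenberg and Katznelson 1991) says that a set of fixed positive density in a sufficiently high power of a finite alphabet contains a combinatorial line. So there are $x_1,\dots,x_D\in W$ and $0\ne h\in W$ such that $(x_1+t_1h,\dots,x_D+t_Dh)\in Z$ for all $t\in\mathbb F_p^D$.

Multilinearity gives $(h,\dots,h)\in Z$. But $h*\dots*h=h$, because $p-1$ divides $D-1$. Hence $\beta(h,W')=0$, a contradiction. ∎

A generic set has a monochromatic copy under every finite colouring. In Example 4, the set $I\cap(\mathbb F_p^n)^2$ has at least $p^{2n-1}/2$ elements. For $n\ge n_0$, Lemma 3 therefore bounds the proportion of any generic subset by $4p^{1-j}$. So that action is not tight.

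Now take any unstable action. Case (ii) of Fact 1 holds, over a tuple $b$ and a field $\mathbb F_q$ of characteristic $p$. The same formulas give spaces $PV_{b'}$ and $PV'_{b'}$ for each $b'\in Gb$. Let $Y$ be the set of triples $(b',u,u')$ with $u\in PV_{b'}$ and $u'\in PV'_{b'}$. It is the image of an invariant set $\tilde Y\subseteq I^k$ under an equivariant map.

Suppose that all of the finitely many orbits in $\tilde Y$ are tight. Then there is $\delta>0$ such that every finite $F\subseteq\tilde Y$ has a subset of size at least $\delta|F|$ that is generic in one orbit. Choose $j$ with $2q^2p^{-j}<\delta$.

For each $b'$, compose the pairing with the trace to $\mathbb F_p$ and take a colouring $\kappa_{b'}$ from Lemma 3. Choose a vector representing each projective point. Give $(b',[v],[v'])$ the colour $\kappa_{b'}(v,v')$, and pull this colouring back to $\tilde Y$.

Choose perfectly paired $W\le V_b$ and $W'\le V'_b$ of dimension at least $n_0$. Let $F$ consist of one preimage of each element of $\{b\}\times PW\times PW'$. Every $g\in G$ preserves collinearity and orthogonality. So it takes $PW$ and $PW'$ to the projective spaces of two perfectly paired subspaces of the same dimension, and these remain perfectly paired under the trace. Each colour therefore occurs in $gF$ at most
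$$2p^{-j}|W||W'|\le2q^2p^{-j}|F|<\delta|F|$$
times. The generic subset of $F$ has no monochromatic copy, a contradiction. ∎

## APPENDIX A. INDEPENDENT SYSTEMS

Work in a large saturated elementary extension of $\Omega$. A *submodel* is a countable elementary substructure. Every submodel is isomorphic to $\Omega$.

### A.1. Building a system

Let $\mathcal D$ consist of all subsets, or all proper subsets, of a finite set $K$. For an increasing family $(A_T)_{T\in\mathcal D}$ of submodels, put $\partial A_T=\bigcup_{Q\subsetneq T}A_Q$. List $\mathcal D$ in order of size. The family is an *independent system* if each $A_T$ is forking independent from the earlier submodels over $\partial A_T$.

**Fact 4** (Shelah 1990, Chapter XII, §2, in particular Fact 2.5). *In an independent system, let $T\subseteq K$ and let $a_Q\in A_Q$ be finite tuples, for $Q\in\mathcal D$. There are tuples $a'_Q\in A_{Q\cap T}$ such that $(a'_Q)_Q$ has the same type as $(a_Q)_Q$, and $a'_Q=a_Q$ whenever $Q\subseteq T$.*

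Shelah states this for one formula at a time, which suffices by ω-categoricity. In particular, $A_Q\cap A_T=A_{Q\cap T}$ for $Q,T\in\mathcal D$.

Let finite sets $C_t$, $t\in K$, be independent over a submodel $N$. Say that $(A_T)$ is *built on* $N$ and $(C_t)$ if $A_\emptyset=N$ and each other $A_T$ contains, and is atomic over,
$$D_T=\partial A_T\cup\bigcup_{t\in T}C_t.$$
Put $C=\bigcup_tC_t$ and $A=C\cup\bigcup_TA_T$.

**Lemma 4.** *Suppose that $(A_T)$ is built on $N$ and $(C_t)$.*

*(a) It is an independent system.*

*(b) $J_l(A)=J_l(N\cup C)$ for all $l$.*

*(c) A map on $A$ that is elementary on $N\cup C$ and on each $A_T$ is elementary.*

*Proof.* Add the $A_T$ one at a time. On reaching $T\ne\emptyset$, let $Y$ be the union of $C$ and the earlier submodels. I claim:

$(*)$ Over any finite subset of $D_T$, every finite tuple from $Y$ has the same type as some tuple from $D_T$.

Given $(*)$, a formula that isolates a type over $D_T$ also isolates a type over $Y$, since parameters in $Y$ that split it could be moved into $D_T$. So the type of $A_T$ over $D_T$ has a unique extension to $Y$. It follows that $A_T$ is independent from $Y$ over $D_T$ and atomic over $Y$. It also follows that a map elementary on $A_T$ and on $Y$ is elementary on their union.

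Consider $(*)$ for $T=\{t\}$. By induction, the submodels $A_{\{u\}}$ already added and the remaining sets $C_u$ are independent over $N$. Let $Y'$ be the union of these sets other than $C_t$. The type of $Y'$ over $N\cup C_t$ is finitely satisfiable in $N$, which gives $(*)$. Transitivity of independence then makes $A_{\{t\}}$ independent from $Y'$ over $N$, as the induction requires. For $|T|\ge2$, claim $(*)$ is Fact 4 applied to the earlier submodels; that Fact holds for any index family closed under subsets.

This proves (a) and (c), and shows that $A$ is atomic over $N\cup C$. A point of $J_l(A)$ therefore has an isolated type over $N\cup C$. This type is algebraic, because an infinite definable subset of $J_l$ is cofinite and so meets $N$. This proves (b). ∎

### A.2. A removal lemma

Write $[k]=\{1,\dots,k\}$. Let $(A_T)_{T\subsetneq[k]}$ be an independent system inside $\Omega$, with union $A$. A *fold* is a map $\pi:A\to\Omega$ that is elementary on each $A_T$. It need not be injective.

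**Lemma 5.** *Let $\pi$ be a fold and $H$ an invariant random subset of $\Omega$. For finite $P,P'\subseteq A$,*
$$\Pr(\pi P\subseteq H,\ \pi P'\cap H=\emptyset)>0\quad\Longrightarrow\quad\Pr(P\subseteq H,\ P'\cap H=\emptyset)>0.$$

*Proof.* Let $\chi_T$ and $\chi'_T$ be the restrictions of $\mathbf 1_H$ and $\mathbf 1_H\circ\pi$ to $A_T$. They have the same law, because finite elementary maps extend to automorphisms. Put $\partial\chi_T=(\chi_Q)_{Q\subsetneq T}$.

*Step 1: given $\partial\chi_T$, the variable $\chi_T$ is independent of $(\chi_Q)_{Q\not\supseteq T}$.* Let $f$ be a function of $H\cap F$, where $F\subseteq A_T$ is finite. Let $F'$ be a finite subset of $\bigcup_{Q\not\supseteq T}A_Q$. By Fact 4, some automorphism fixes $F$ pointwise and moves $F'$ into $\partial A_T$. Invariance gives
$$\|\mathbb E(f\mid H\cap F')\|_2\le\|\mathbb E(f\mid\partial\chi_T)\|_2.$$
Letting $F'$ grow gives the same bound for $\mathbb E(f\mid(\chi_Q)_{Q\not\supseteq T})$. This conditions on a σ-algebra containing that of $\partial\chi_T$. So the two conditional expectations coincide.

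*Step 2: independent coordinates.* Let $\xi=(\xi_T)_T$ be independent and uniform on $[0,1]$. Choose Borel maps $\phi_T$ such that $\phi_T(z,\xi_T)$ has the conditional law of $\chi_T$ given $\partial\chi_T=z$. Define recursively
$$\Phi_T=\phi_T\big((\Phi_Q)_{Q\subsetneq T},\xi_T\big).$$
Then $\Phi_T$ is a function of $(\xi_Q)_{Q\subseteq T}$. By Step 1, $(\Phi_T)_T$ has the law of $(\chi_T)_T$.

Let $\nu_T(\cdot\mid z)$ be the conditional law of $\xi_T$ given $\Phi_T=z$. Almost surely, $\Phi_T$ determines every $\Phi_Q$ with $Q\subseteq T$. So at each stage of the recursion one may first draw $\Phi_T$, and then draw $\xi_T$ from $\nu_T(\cdot\mid\Phi_T)$. Later stages use only $\Phi_T$. Hence, given all the $\Phi_T$, the $\xi_T$ are independent with these laws.

Now, given $H$, draw $\xi'_T$ from $\nu_T(\cdot\mid\chi'_T)$, independently for different $T$. For each fixed $T$, the pair $(\chi'_T,(\xi'_Q)_{Q\subseteq T})$ has the law of $(\Phi_T,(\xi_Q)_{Q\subseteq T})$. Thus $(\xi'_Q)_{Q\subseteq T}$ is uniform, and $\chi'_T=\Phi_T(\xi')$ almost surely. The whole vector $\xi'$ need not be uniform.

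*Step 3: density points.* For each $a\in P\cup P'$ choose $T(a)$ with $a\in A_{T(a)}$. Let $Z_a$ be the set of $\xi$ for which $\Phi_{T(a)}(\xi)$ takes the required value at $a$: one if $a\in P$, zero if $a\in P'$.

The set $Z_a$ depends only on the coordinates $Q\subseteq T(a)$, and on those coordinates $\xi'$ is uniform. By Lebesgue's density theorem for cubes, almost surely $\xi'$ is a density point of each $Z_a$ that contains it. By hypothesis, $\xi'$ lies in all the $Z_a$ with positive probability. These finitely many sets therefore have a common density point, so their intersection has positive measure. That measure is $\Pr(P\subseteq H,\ P'\cap H=\emptyset)$. ∎

Applied to a suitable random set, the removal lemma also controls algebraic closure.

**Lemma 6.** *Let $\pi$ be a fold, let $P\subseteq A$ be finite, and let $u\in A\cap J_l(P)$. Then $\pi u\in J_l(\pi P)$.*

*Proof.* Let envelopes $E$ increase to $\Omega$. By Fact 3(a), each large $E$ contains an envelope $E'$ with $d_l(E')=d_l(E)-1$ and the other dimensions unchanged. Let $H_E$ be the image of $E'$ under a uniform element of the group induced on $E$. Let $H$ be a weak limit point. It is invariant and almost surely algebraically closed.

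Enumerate $\pi P$ as an $n$-tuple, with orbit $X$. By locality, for large $E$,
$$\Pr(\pi P\subseteq H_E)=|X\cap(E')^n|\,/\,|X\cap E^n|.$$
By (6.3), this is bounded away from zero.

Suppose that $\pi u\notin J_l(\pi P)$. The points of $J_l(E)\setminus J_l(\pi P)$ all have the same type over $\pi P$. Given $\pi P\subseteq H_E$, they are therefore equally likely to lie outside $H_E$. At least half of them do, since $H_E$ meets $J_l(E)$ in a hyperplane containing $J_l(\pi P)$. Passing to the limit gives $\Pr(\pi P\subseteq H,\ \pi u\notin H)>0$.

By Lemma 5, $\Pr(P\subseteq H,\ u\notin H)>0$. This is impossible, because $H$ is algebraically closed. ∎

## APPENDIX B. PROOF OF PROPOSITION 1

The plan is to make one submodel $B$ serve as all $k$ facets of a degenerate simplex. Separating the facets produces $k$ overlapping copies of $B$. The set $S'$ is the union of the resulting copies of $S$.

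Put $q=q_i$ and $r=r_i$, and choose $k\ge\max(2,q^{rm})$. Write $J_i=PV$, and let $V(C)$ be the subspace underlying $J_i(C)$. The vector space $V$ need not be definable.

### B.1. The degenerate simplex

Fix a submodel $N$. Choose vectors $e_{t,a}\in V$, for $t<k$ and $a\le m$, that are linearly independent over $V(N)$. Put
$$e_{k,a}=-\sum_{t<k}e_{t,a},\qquad W_t=\langle e_{t,1},\dots,e_{t,m}\rangle,\qquad C_t=PW_t\quad(t\le k).$$
Any $k-1$ of the spaces $W_t$ are linearly independent over $V(N)$, and their sum contains the remaining one. By (6.2), any $k-1$ of the sets $C_t$ are independent over $N$.

Let $B$ be prime over $N\cup\bigcup_tC_t$. As in Lemma 4(b), $J_l(B)=J_l(N\cup\bigcup_tC_t)$. Put $B_\emptyset=N$. For nonempty $T\subsetneq[k]$, recursively choose $B_T\preceq B$ prime over $\partial B_T\cup\bigcup_{t\in T}C_t$.

For each $T\subsetneq[k]$, the family $(B_Q)_{Q\subseteq T}$ is built on $N$ and $(C_t)_{t\in T}$. Lemma 4(b) and (6.2) give
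$$V(B_T)=V(N)\oplus\bigoplus_{t\in T}W_t,\qquad J_l(B_T)=J_l(N)\quad(l\ne i). \tag{B.1}$$
By (6.1), $B_T=B$ whenever $|T|=k-1$.

### B.2. Separating the facets

Choose elementary maps $h_t:C_t\to C'_t$ over $N$ such that all $k$ sets $C'_t$ are independent over $N$. Then $C'_t=PW'_t$, where the $W'_t$ have dimension $m$ and are linearly independent over $V(N)$. Types over $N$ are stationary, so $\bigcup_{t\in T}h_t$ is elementary over $N$ for every $T\subsetneq[k]$.

Define elementary maps $f_T$ on $B_T$ recursively, starting with the identity on $N$. Suppose that compatible maps $f_Q$ are given for $Q\subsetneq T$. Their union with the $h_t$, $t\in T$, is well defined by Fact 4 and elementary by Lemma 4(c). Extend it to an elementary map $f_T$ on $B_T$, and put $A_T=f_T(B_T)$.

The family $(A_T)_{T\subsetneq[k]}$ is built on $N$ and $(C'_t)$. It is therefore an independent system, and its union $A$ satisfies
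$$V(A)=V(N)\oplus\bigoplus_{t\le k}W'_t,\qquad J_l(A)=J_l(N)\quad(l\ne i). \tag{B.2}$$
Since $A_T\cap A_Q=A_{T\cap Q}$, the inverses of the $f_T$ combine into one map $\pi:A\to B$. Identify a submodel containing $A\cup B$ with $\Omega$. Then $\pi$ is a fold.

Write $g_t=f_{[k]\setminus\{t\}}$, which is defined on all of $B$. The Proposition depends only on the type of $S$. So I may replace $S$ by any conjugate inside $B$; the choice is made in B.4. Put
$$S'=g_1(S)\cup\dots\cup g_k(S)\subseteq X.$$
Then $\pi S'=S$, and Lemma 5 gives part (a).

### B.3. The dimensions of $S'$

Let $l\ne i$. By (B.2), $J_l(S')$ lies in $N$, where $\pi$ is the identity. Lemma 6 gives $J_l(S')\subseteq J_l(S)$.

On $J_i(A_T)$, the map $\pi$ is a collineation onto $J_i(B_T)$ that fixes $J_i(N)$ pointwise. By the fundamental theorem of projective geometry, it is induced by a unique linear map that is the identity on $V(N)$. Uniqueness makes these linear maps compatible. By (B.2), they are the restrictions of one linear surjection
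$$\lambda:V(A)\to V(B).$$
The two spaces have dimensions $km$ and $(k-1)m$ over $V(N)$. Hence $\dim\ker\lambda=m$, and it suffices to prove that $\lambda V(S')\subseteq V(S)$.

Let $v\in V(S')$. Write $v=v_1+v_2$ with $v_t\in V(A_{[k]\setminus\{t\}})$ for $t=1,2$. The space $V(N)$ is infinite-dimensional. After moving a vector of $V(N)$ from one summand to the other, we may therefore assume that
$$\lambda v_2\notin V(S)+\langle\lambda v\rangle. \tag{B.3}$$
In particular, $v_1$ and $v_2$ are nonzero. The points $[v_1]$ and $[v_2]$ lie in $A$, and $[v_1]\in J_i(S'\cup\{[v_2]\})$. Lemma 6 and (6.2) give
$$\lambda v_1\in V(S)+\langle\lambda v_2\rangle.$$
Thus $\lambda v=w+\mu\,\lambda v_2$ for some $w\in V(S)$ and some scalar $\mu$. By (B.3), $\mu=0$. This proves part (b).

### B.4. The size of $S'$

Choose an envelope $E$ of $B$, of sufficiently large dimensions, that contains all the $C_t$ and a conjugate of $S$. Let $S$ be the image of that conjugate under a uniform element of the group induced on $E$. Each of its points $x$ is then uniform on $X\cap E$.

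Fix $t\ne t'$ and put $T=[k]\setminus\{t,t'\}$. If $g_t(x)=g_{t'}(x)$, this point lies in
$$A_{[k]\setminus\{t\}}\cap A_{[k]\setminus\{t'\}}=A_T.$$
Applying $\pi$ gives $x\in B_T$.

By (B.1), $V(B_T)\cap W_t=0$, while $W_t\subseteq V(E)$. Hence $d_i(E\cap B_T)\le d_i(E)-m$. By Fact 3(a), $E\cap B_T$ lies in an envelope whose $i$th dimension is $d_i(E)-m$ and whose other dimensions are those of $E$. So (6.3) gives
$$\Pr\big(g_t(x)=g_{t'}(x)\big)\le c^2q^{-rm}.$$

Let $L$ be the number of triples $(x,t,t')\in S\times[k]^2$ with $g_t(x)=g_{t'}(x)$. Since $k\ge q^{rm}$,
$$\mathbb EL\le|S|\,(k+k^2c^2q^{-rm})\le2c^2k^2q^{-rm}|S|.$$
Fix a position of $S$ for which $L$ is at most this bound.

An equality $g_t(x)=g_{t'}(x')$ forces $x=x'$, as one sees by applying $\pi$. So $L$ is the sum of the squared fibre sizes of the surjection $S\times[k]\to S'$ given by $(x,t)\mapsto g_t(x)$. By the Cauchy–Schwarz inequality,
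$$|S'|\ge\frac{k^2|S|^2}{L}\ge\frac{q^{rm}|S|}{2c^2}.$$
This proves part (c) and completes the proof of the Proposition. ∎
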